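# False Discovery Rate Control over Frequency Bands for High-Dimensional Time Series with Arbitrarily Dependent Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphs of coherences or partial coherences can be built by maximizing an estimator over a frequency band and thresholding the maxima with the Benjamini–Hochberg rule. We prove that, at every level $\alpha\le1/2$, this rule has false discovery rate at most $\alpha q_0/q+O(n^{-c})$, where $q_0$ of the $q$ hypotheses are true. No condition is placed on the dependence between the tests, or on the number or strength of the signals. This strengthens the false discovery theorem of Krampe and Paparoditis. Four moments suffice, and the exponent in our bound on the dimension is sharp. For tests based on a single Gaussian vector, the corresponding statement is known to be false.

## 1 Introduction

Coherence measures the linear association of two component processes at a given frequency. Partial coherence measures the association that remains once all other components are accounted for, and it defines the graphical model of a time series (Dahlhaus, 2000). Estimating either graph means testing many strongly related hypotheses, and the false discovery rate (FDR) is a natural error criterion.

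Krampe and Paparoditis (2025), henceforth KP, test whether a partial coherence exceeds a value $\delta$ somewhere in a band. They maximize a de-biased estimator over a grid and threshold the maxima in the manner of Liu (2013). Their Theorem 2 states asymptotic FDR control when nearly all hypotheses are true, sufficiently many signals are strong, and the spectral density matrix $f$ is well conditioned. Chang, Jiang, McElroy and Shao (2025) treat cross-spectra and allow exponentially many light-tailed series. Their FDR analysis also belongs to the line of work that requires most pairs of tests to be weakly dependent. Deb, Kim and Basu (2026) study entries of $f^{-1}$ at a fixed frequency for Gaussian series.

Restrictions on dependence cannot be dropped in general. The rule of Benjamini and Hochberg (1995) is valid under positive regression dependence (Benjamini and Yekutieli, 2001). It can fail for correlated two-sided Gaussian tests (Dobriban, 2026), and Lei (2026) shows that it fails at every level, for one-sided and two-sided Gaussian tests alike.

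This paper shows that no such restriction is needed for maxima over a band. The table compares our result with that of KP. The truncation lag is $M\asymp n^a$, and $\tau$ is the number of moments.

| | KP, Theorem 2 | Theorem 2 below |
|---|---|---|
| True hypotheses | $q_0/q\to1$ | any proportion |
| Strong signals | at least $\log\log n$ | none needed |
| Eigenvalues of $f$ | bounded above and below | enter only through the pilot estimator of $f^{-1}$ |
| Moments | $\tau\ge8$ | $\tau\ge4$ |
| Dimension $p\le n^b$ | at best $b<\frac{7\tau(1-a)}{32}-\frac{1+a}2$ | $b<\frac{\tau(1+a)}4-1$, sharp |
| Sparsity of $f^{-1}$, for bounded $\lVert f^{-1}\rVert_2$ | order $(n/M)^{3/8}$ | order $(n/M)^{1/2-c}$ |
| Bound on the FDR | $\alpha+o(1)$ | $\alpha q_0/q+O(n^{-c})$ |

For $\tau=8$ and $a=0.4$, the limit on $b$ rises from $0.35$ to $1.8$. Coherences need neither sparsity nor a pilot estimator.

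Our statement is narrower than that of KP in a few respects. We take $\alpha\le1/2$, omit frequencies within $M^{-1/2}$ of $0$ and $\pi$, and require $a>1/3$ when $\delta>0$. We also require the standardized smoothing bias and de-biasing remainder to vanish at a polynomial rate.

We use no result of KP. Their FDR proof bounds an expectation at a random threshold by expectations at fixed thresholds, and marginal tail bounds alone do not justify that step. Our proof starts from the observation that nearby groups of frequencies give almost independent copies of one Gaussian array. Two consequences follow for an arbitrary covariance of this array. First, the threshold hardly moves under small changes of the level. Second, adding a few typical copies to the data creates positive regression dependence on any given true hypothesis.

The second argument is related to the description of conditional laws of max-infinitely divisible processes by Dombry and Eyi-Minko (2013). We also borrow the blocking scheme of Liu and Wu (2010), and the smoothing, coupling and monotonicity devices of Chernozhukov, Chetverikov and Kato (2013, 2014, 2015).

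Section 2 defines the estimators and Section 3 states the results on testing. Section 4 contains the assumptions and the three theorems behind these results. Proofs are in the appendices.

**Convention.** Put $L=\log n$ and let $n$ be large. The positive constants $c,C$ depend only on $\alpha$, $\delta$, the band and the constants in the assumptions. A sequence is *small* if it is $O(n^{-c})$ for some $c>0$, and *negligible* if this holds for every $c$. An event is *likely* (*very likely*) if its complement has small (negligible) probability. We write $x\prec y$ or $x=O_\prec(y)$ if $|x|\le CL^Cy$. All such bounds are uniform over pairs and frequencies. The $u$th unit vector is $e_u$, and $x^H$ is the conjugate transpose of $x$.

## 2 Estimation of Frequency Domain Parameters

Let $X_t=\mathsf F(\varepsilon_t,\varepsilon_{t-1},\dots)\in\mathbb R^p$ be centered, with i.i.d. $\varepsilon_t$. The process may depend on $n$. Its spectral density matrix $f$ is estimated by
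$$
\hat f(\omega)=\frac1{2\pi n}\sum_{s,t=1}^nK\Big(\frac{t-s}M\Big)e^{-i(t-s)\omega}X_tX_s^\top .
$$
We treat two cases together and often suppress $\omega$.

*Coherence.* Let $\rho_{uv}=f_{uv}/\sqrt{f_{uu}f_{vv}}$, and define $\hat\rho_{uv}$ by the same formula with $\hat f$.

*Partial coherence.* Let $\Theta=f^{-1}$ and $\rho_{uv}=\Theta_{uv}/\sqrt{\Theta_{uu}\Theta_{vv}}$. The customary minus sign is irrelevant because only $|\rho_{uv}|$ is tested. Given a pilot estimator $\hat\Theta$, define $\hat\rho_{uv}$ by the same formula with
$$
\tilde\Theta=\hat\Theta+\hat\Theta^H-\hat\Theta^H\hat f\hat\Theta .
$$
This is the de-biasing step of Janková and van de Geer (2015), which Deb, Kim and Basu (2026) also use. KP use a regression form of de-biasing.

In either case, set $\hat\rho_{uv}=0$ if an estimated diagonal entry is not positive. Put $w_u=e_u/\sqrt{f_{uu}}$ in the first case and $w_u=\Theta e_u/\sqrt{\Theta_{uu}}$ in the second. Then $\rho_{uv}=w_u^Hfw_v$.

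## 3 Testing

### 3.1 Testing a Single Hypothesis

Fix $\delta\in[0,1)$ and an interval $\mathcal W\subset[0,\pi]$ of positive length. For a pair $j=(u,v)$ with $u<v$, the null hypothesis is
$$
H_0^{j}:\quad \sup_{\omega\in\mathcal W}|\rho_j(\omega)|\le\delta .
$$
Let $\Omega$ consist of the integer multiples of $\pi N/M$ in $\mathcal W\cap[M^{-1/2},\pi-M^{-1/2}]$, and let $d=|\Omega|$. We allow any $1\le N\prec1$, which includes both $N=1$ and the logarithmic choice of KP. With $C_K=\int K^2$ and $\sigma^2=C_KM/(2n)$, put
$$
T_j=\max_{\omega\in\Omega}\frac{|\hat\rho_j(\omega)|-\delta}{\sigma(1-\delta^2)} .\tag{1}
$$
Let $\Psi(z)=e^{-z^2/2}$ if $\delta=0$, and let $\Psi$ be the standard normal upper tail if $\delta>0$. The p-value is $G_d(T_j)$, where
$$
G_d(z)=1-(1-\Psi(z))^d .
$$
KP use the larger tail $e^{-z^2/2}$ for every $\delta$. Our calibration is asymptotically exact on the boundary of the hypothesis.

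**Theorem 1.** *Let Assumptions 1–4 of Section 4 hold and let $\alpha\in(0,1/2]$. Under $H_0^j$,*
$$P(G_d(T_j)\le\alpha)\le\alpha+O(n^{-c}),$$
*with equality if $|\rho_j|\equiv\delta$ on $\mathcal W$.*

### 3.2 Testing Multiple Hypotheses

Let $\mathcal Q$ be any set of $q\ge1$ pairs. Let $\mathcal H_0\subset\mathcal Q$ be the set of true hypotheses and $q_0=|\mathcal H_0|$. Define
$$
R_n(z)=\#\{j\in\mathcal Q:T_j\ge z\},\qquad V_n(z)=\#\{j\in\mathcal H_0:T_j\ge z\}.
$$
Reject $H_0^j$ if $T_j\ge\hat z_n$, where
$$
\hat z_n=\min\{z\ge0:\ \alpha R_n(z)\ge qG_d(z)\},\qquad\min\emptyset=\infty .\tag{2}
$$
This is the Benjamini–Hochberg rule. For $\delta=0$ it is the rule of KP on the square-root scale, without their upper limit on the threshold.

**Theorem 2.** *Let Assumptions 1–4 hold and let $\alpha\in(0,1/2]$. There are $c,C>0$ such that, for every $\mathcal Q$,*
$$
\mathrm{FDR}=E\,\frac{V_n(\hat z_n)}{\max\{R_n(\hat z_n),1\}}\le\alpha\,\frac{q_0}q+Cn^{-c}.
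$$

The proof uses $\hat\rho_j$ only through the expansion in Lemma 8, so any estimator with that expansion may be substituted. It also tolerates small changes of the statistics after they are clipped to $[0,L]$. In particular, $1-\delta^2$ in (1) may be replaced by the studentizing factor $(1-|\hat\rho_j(\omega)|^2)_+$.

The exponent in the bound on the dimension cannot be raised.

**Proposition 3.** *Let $\delta=0$, $\tau\ge4$, $0<a<1$ and $b>\tau(1+a)/4-1$. There are processes satisfying Assumption 1, with $p\le n^b$ and $f$ a multiple of the identity, for which testing all pairs gives $\mathrm{FDR}\to1$. This holds for coherences, and for partial coherences even with $\hat\Theta=\Theta$.*

## 4 Asymptotic Considerations

Following Wu (2005), let $X_t'$ be obtained from $X_t$ by replacing $\varepsilon_0$ with an independent copy. Write $|x|_\omega^2=x^Hf(\omega)x$. For coherences, let $\mathcal X$ consist of the multiples of $e_1,\dots,e_p$ and suppose $f_{uu}>0$. For partial coherences, let $\mathcal X=\mathbb C^p$ and suppose that $f$ is invertible.

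**Assumption 1.** For some $\tau\ge4$ and $\varrho\in(0,1)$, and for all $x\in\mathcal X$, $t\ge0$ and $\omega$,
$$\|x^H(X_t-X_t')\|_{L^\tau}\le C\varrho^t|x|_\omega .$$

This follows from Assumptions 1 and 3 of KP. For coherences it concerns one component at a time, so components may even coincide. For partial coherences it is invariant under $X_t\mapsto AX_t$ for every invertible $A$.

**Assumption 2.** The kernel $K$ is even, vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. For some $r\ge1$, $|1-K(x)|\le C|x|^r$.

**Assumption 3.** $M\asymp n^a$ with $1/(2r+1)<a<1$, and $a>1/3$ if $\delta>0$. Moreover, $p\le n^b$ with $b<\tau(1+a)/4-1$.

**Assumption 4** (partial coherences only). Put $\Delta_u=(\hat\Theta-\Theta)e_u/\sqrt{\Theta_{uu}}$. It is likely that $\sum_v\sqrt{f_{vv}}\,|e_v^\top\Delta_u|$ and $\sigma^{-1}\Delta_u^Hf\Delta_u$ are small, uniformly in $u$ and $\omega\in\Omega$.

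Appendix C verifies Assumption 4 for a sparse $\Theta$.

**A Poisson model.** For $\delta=0$ we use entries in $\mathbb R^2$, with score $\langle x\rangle=|x|$. For $\delta>0$ we use entries in $\mathbb R$, with score $\langle x\rangle=x$. A *direction* is a unit vector in the first case and the number $1$ in the second.

For each of finitely many types $g$, let $P_g$ be the law of a Gaussian array
$$Z=(\mu^g_{jl}+\zeta_{jl})_{j\in\mathcal Q,\ l\le\ell},$$
in which every $\zeta_{jl}$ is standard normal. The covariance is otherwise arbitrary. Let $\Pi$ be a Poisson process of arrays, labelled by type, with intensity $\nu=\sum_gm_gP_g$. Put
$$
s_j(Z)=\max_l\langle Z_{jl}\rangle,\qquad S_j=\max_{Z\in\Pi}s_j(Z),
$$
$$
D=\ell\sum_gm_g,\qquad\Lambda=D\Psi,\qquad G=1-e^{-\Lambda}.
$$
Let $R,V$ be the counts formed from $S$. Define $\hat z(\alpha)$ as in (2), with $R$ and $G$. We use two conditions.

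* **(P1)** $q,D\le n^C$ and $\min_gm_g\ge n^c$.
* **(P2)** For $j\in\mathcal H_0$ and every type, $\langle\mu^g_{jl}\rangle\le0$ and $\|\mathrm{Cov}(\zeta_{jl},\zeta_{jl'})\|_2\le r_0<1$ for $l\ne l'$. Moreover, $\ell D^{-(1-r_0)^2/2}$ is small.

Neither condition restricts covariances between different $j$.

Call two random vectors indexed by $\mathcal Q$ *close* if they can be coupled so that the following is likely for some small $\epsilon$. After all coordinates are clipped to $[0,L]$, their counts satisfy
$$
R(z+\epsilon)\le e^\epsilon R'(z),\qquad R'(z+\epsilon)\le e^\epsilon R(z)\qquad\text{for all }z,\tag{3}
$$
and likewise for $V$. Closeness is transitive. By monotonicity, it suffices to check (3) on a grid of small mesh in $(0,L]$.

**Theorem 4.** *Under Assumptions 1–4, $T$ is close to the vector $S$ of a Poisson model that satisfies (P1) and (P2) and for which $D/d-1$ is small.*

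An approximation alone is not enough, because (2) is a discontinuous function of the statistics. The next theorem removes this obstacle.

**Theorem 5.** *Assume (P1) and $\alpha\le1/2$. For every small $\epsilon>0$ there is a small $\eta$ such that it is likely that $\hat z(\alpha e^{-\epsilon})\le\hat z(\alpha e^\epsilon)+\eta$.*

**Theorem 6.** *Assume (P1), (P2) and $\alpha\le1/2$, and write $\hat z=\hat z(\alpha)$. For every small $\eta\ge0$ there is a likely event $\mathcal E$ such that*
$$
E\Big[\frac{V(\hat z-\eta)}{G(\hat z)};\ \mathcal E,\ \hat z<\infty\Big]\le q_0\{1+O(n^{-c})\}.
$$

## Appendix A. Auxiliary Results

Besides the inequalities of Bernstein and Pinsker, we use four standard facts.

* **Strassen (1965).** If $P(X\in A)\le P(Y\in A^\epsilon)+\eta$ for all Borel sets $A$, where $A^\epsilon$ is the closed $\epsilon$-neighborhood, then some coupling has $P(\|X-Y\|>\epsilon)\le\eta$.
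* **Freedman's inequality** (van de Geer, 1995, for continuous time). A martingale $\mathcal M$ with jumps bounded by $k$ satisfies $P(|\mathcal M_1-\mathcal M_0|\ge x,\ \langle \mathcal M\rangle_1\le v)\le2e^{-x^2/(2v+2kx)}$.
* **Gaussian isoperimetry** (Boucheron, Lugosi and Massart, 2013). If $\xi$ is standard normal and $P(\xi\in A)\ge1/2$, then $P(\mathrm{dist}(\xi,A)\ge x)\le e^{-x^2/2}$.
* **Mecke's formula** (Last and Penrose, 2017). For $\phi\ge0$, $E\sum_{Z\in\Pi}\phi(Z,\Pi\setminus Z)=\int E\phi(Z,\Pi)\,\nu(dZ)$.

### A.1 Lag-window estimators and de-biasing

The martingale decomposition of $X_t$ and Assumption 1 give, for $x,x'\in\mathcal X$,
$$\|x^HX_0\|_{L^\tau}\le C|x|_\omega,\qquad |x^HE(X_hX_0^\top)x'|\le C\varrho^{|h|}|x|_\omega|x'|_\omega .$$
Hence $|x^Hf^{(k)}(\omega')x'|\le C_k|x|_\omega|x'|_\omega$ for all $k\ge0$ and all $\omega,\omega'$.

For partial coherences, repeated use of $\Theta'=-\Theta f'\Theta$ then shows that $f^{1/2}\Theta^{(k)}f^{1/2}$ is bounded. In both cases, all derivatives of $w_u$ are therefore bounded in $|\cdot|_\omega$, and
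$$
|\rho_{uv}^{(k)}|\le C_k\qquad(k\ge0).\tag{4}
$$
Put $\kappa(\lambda)=M^{-1}\sum_hK^2(h/M)e^{-ih\lambda}$. Summation by parts gives
$$
|\kappa(\lambda)|\le C/(M|\sin(\lambda/2)|).\tag{5}
$$

**Lemma 7.** *Let Assumptions 1–3 hold. Let $Q$ be the vector with coordinates*
$$Q(x_1,x_2,\omega)=\sqrt{n/M}\,x_1^H(\hat f-f)(\omega)x_2,$$
*where $\omega\in\Omega$ and $x_1,x_2\in\{w_u(\omega),\,e_u/\sqrt{f_{uu}(\omega)}:u\le p\}$. There is a sum $Y=\sum_iY_i$ of at most $n$ independent centered vectors with the following properties.*

1. *It is likely that $\|Q-Y\|_\infty$ is small.*
2. *The norms $\|Y_i\|_\infty$ have a small deterministic bound, and $\sum_i\max_kE|Y_{i,k}|^2\prec1$. In particular, $\|Y\|_\infty\prec1$ is very likely.*
3. *$\overline{Y(x_1,x_2,\omega)}=Y(x_2,x_1,\omega)$, and up to a small error,*
$$
E\,Y(x_1,x_2,\omega)\overline{Y(x_3,x_4,\omega')}=\kappa(\omega-\omega')\;x_1^Hf(\omega')x_3\;\overline{x_2^Hf(\omega')x_4}.
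$$

*Proof.* **Truncation.** Take $c_0>0$ sufficiently small, $t_0=\lceil L^2\rceil$ and $y=(nM)^{1/4}n^{-c_0}$. For each vector $x$ in the statement, let
$$U_t=x^HX_t,\qquad\tilde U_t=E(U_t\mid\varepsilon_{t-t_0},\dots,\varepsilon_t).$$
Let $U^\circ_t$ be the centered version of $\tilde U_t1\{|\tilde U_t|\le y\}$. The error $\|U_t-\tilde U_t\|_{L^\tau}\le C\varrho^{t_0}$ is negligible.

Integrating $w_u'$ shows that $\sup_\omega|w_u(\omega)^HX_t|$ is bounded in $L^\tau$. The probability that some $|U_t|$ exceeds $y/2$ is thus $O(pny^{-\tau})$, which is small by Assumption 3. So it is likely that $\max|U_t-U_t^\circ|\le Cy^{-3}$.

Apply Bernstein's inequality to $t_0+1$ subsequences of independent terms, on a polynomially fine grid of $\lambda$. Very likely, for all intervals $I\subset[1,n]$,
$$
\sum_t|U_t^\circ|\prec n,\qquad\sup_\lambda\Big|\sum_{t\in I}U^\circ_te^{-it\lambda}\Big|\prec|I|^{1/2}+y.\tag{6}
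$$
Let $Q^\circ$ be the quadratic form built from $U^\circ$, normalized like $Q$ and centered at its mean. The difference $Q-Q^\circ$ has three parts.

* Replacing $U$ by $U^\circ$ costs $O_\prec((nM)^{1/2}y^{-3})$.
* Covariances at lags up to $t_0$ change by $O(y^{-2})$, so the mean changes by $O_\prec((n/M)^{1/2}y^{-2})$.
* The smoothing bias is $O((n/M)^{1/2}(M^{-r}+n^{-1}))$.

All three are small.

**Covariances.** The covariance of two terms of $Q^\circ$, with times $(t,s)$ and $(t',s')$, consists of two products of covariances and a fourth cumulant. It vanishes unless $(t',s')$ is within $3t_0$ of $(t,s)$ or of $(s,t)$. The cumulant vanishes unless all four times are within $3t_0$ of each other, so its total contribution is $O_\prec(1/M)$.

In the first product, put $t'=t-h$ and $s'=s-h'$. Replacing $K((t'-s')/M)$ by $K((t-s)/M)$ costs $O_\prec(1/M)$, since $K$ has bounded variation. Ignoring the ends of the sample costs $O_\prec(M/n)$, and restoring the covariances of $U$ costs $O_\prec(y^{-2})$. Summing over $h,h'$ gives the expression in part 3.

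In the same way, the second product gives a bounded multiple of $\kappa(\omega+\omega')$ plus a small error. By (5) and the definition of $\Omega$, $\kappa(\omega+\omega')=O(M^{-1/2})$.

**Blocks.** Split $[1,n]$ into alternating long and short blocks, of lengths $\lceil Mn^{c_0}\rceil$ and $2M$. Assign the term $(t,s)$ to the block that contains $\max(t,s)$. The long block sums are independent, and so are the short ones. Counting nonzero covariances shows that the sum for a block $I$ has variance $O_\prec(|I|/n)$.

Before centering, a block sum is a difference of two quadratic forms over intervals of length $O(Mn^{c_0})$. Each form is the integral of a product of two sums from (6) against the Fourier transform of $h\mapsto K(h/M)$. This transform has $L^1$ norm $O(L)$. Very likely, therefore, all block sums are
$$O_\prec\big((Mn^{c_0}+y^2)/\sqrt{nM}\big),$$
which is small.

Truncate the block vectors at this bound and center them again. They are polynomially bounded, so their means and covariances change negligibly. The total over short blocks has small variance and, by Bernstein's inequality, is very likely small. Let $Y$ be the total over long blocks. ∎

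**Lemma 8.** *Under Assumptions 1–4, it is likely that $\sigma^{-1}(\hat\rho_{uv}-\rho_{uv})-\xi_{uv}$ is small on $\Omega$, where*
$$
\xi_{uv}=\pm\sqrt{2/C_K}\,\big\{Y_{uv}-\tfrac12\rho_{uv}(Y_{uu}+Y_{vv})\big\},\qquad Y_{uv}=Y(w_u,w_v,\omega).
$$
*The sign is $+$ for coherences and $-$ for partial coherences.*

*Proof.* For coherences, $\hat f_{uv}/\sqrt{f_{uu}f_{vv}}=\rho_{uv}+w_u^H(\hat f-f)w_v$. For partial coherences, multiplying out gives
$$
\frac{\tilde\Theta_{uv}}{\sqrt{\Theta_{uu}\Theta_{vv}}}=\rho_{uv}-(w_u+\Delta_u)^H(\hat f-f)(w_v+\Delta_v)-\Delta_u^Hf\Delta_v .
$$
By Lemma 7 and Assumption 4, each term containing $\Delta_u$ or $\Delta_v$ is a small multiple of $\sigma$. Both identities also hold for $u=v$. A Taylor expansion of the ratio, with remainder $O_\prec(\sigma^2)$, finishes the proof. ∎

### A.2 Gaussian approximation

**Lemma 9.** *Let $S_j=\max_ix_{ji}$. Suppose that, given $x$, each index $i$ is deleted with probability at most $\pi_n$, a small number. Then the maxima over the remaining indices are close to $S$, in the given coupling.*

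*Proof.* A coordinate can drop only if its maximizing index is deleted. Hence $E[R(z)-R'(z)\mid x]\le\pi_nR(z)$, and likewise for $V$. Apply Markov's inequality on a grid of mesh $\epsilon=\pi_n^{1/3}$. The total failure probability is $O(L\pi_n/\epsilon^2)$. ∎

**Lemma 10.** *Let $Y=\sum_iY_i$ be an array with at most $n^C$ entries and with independent centered summands as in part 2 of Lemma 7. Let $\zeta$ be centered Gaussian, and suppose that the covariances of $Y$ and $\zeta$ differ entrywise by a small amount. For every deterministic $\mu$, the vectors $(\max_l\langle\mu_{jl}+Y_{jl}\rangle)_j$ and $(\max_l\langle\mu_{jl}+\zeta_{jl}\rangle)_j$ are close.*

*Proof.* Replace each Euclidean norm by the largest projection on $n$ equally spaced directions. After clipping, this causes a small error. We may thus assume that statistic $j$ is a maximum of real coordinates $x_k$, $k\in I_j$.

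Let $\epsilon=n^{-c}$ with $c$ sufficiently small, and let $\gamma=L^2/\epsilon$. Define
$$
E_j=\sum_{k\in I_j}e^{\gamma(x_k-z)},\qquad\psi_j=\frac{E_j}{1+E_j},\qquad\Phi_z(x)=\log\sum_j\psi_j .
$$
Up to negligible errors, $e^{\Phi_z}$ lies between $R(z+\epsilon)$ and $R(z-\epsilon)$. Let $\Phi$ collect these functions, and their analogues for $V$ if $q_0>0$, over a grid of mesh $\epsilon$ in $(0,L]$.

The first three derivatives of the logistic function are bounded by a multiple of the function itself. So a partial derivative of $\Phi_z$ of order $s\le3$ is bounded by $C\gamma^s$ times a sum of products of Kronecker deltas and the probability weights $\psi_j/\sum_{j'}\psi_{j'}$ and $e^{\gamma(x_k-z)}/E_j$. These envelopes sum to $O(\gamma^s)$ over all index tuples. They change by a bounded factor when $x$ moves by at most $1/\gamma$ in the maximum norm.

For a Borel set $A$, convolution with a product kernel gives a function $\phi$ with $1_A\le\phi\le1_{A^\epsilon}$, in the maximum norm, whose partial derivatives of order $s$ are $O(\epsilon^{-s})$. Then $\phi\circ\Phi$ has envelopes of the same kind, with sum $O_\prec(\epsilon^{-3s})$.

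Replace the $Y_i$ one at a time by independent Gaussian vectors with the same covariances. Each increment has maximum norm at most $1/\gamma$, except on events whose contribution is negligible. Evaluate the envelopes at the sum without the increment, which is independent of the increment. The Taylor remainders then total
$$
O_\prec\Big(\epsilon^{-9}\sum_i\max_kE|Y_{i,k}|^3\Big),
$$
which is small. Gaussian interpolation to $\zeta$ costs $O_\prec(\epsilon^{-6})$ times the covariance error, which is also small.

By Strassen's theorem, in some coupling the two values of $\Phi$ are likely to differ by at most $\epsilon$. Since counts are integers, (3) follows with a constant multiple of $\epsilon$. ∎

### A.3 Lemmas for the Poisson model

Assume (P1). Put $\lambda=-\Lambda'$, $H=-G'/G$ and
$$\mathcal I=\{z:\alpha/(4q)\le G(z)\le0.6\}.$$
On $\mathcal I$,
$$
z\asymp\lambda/\Lambda\asymp H\asymp\sqrt L,\qquad H'\prec1,\qquad\Lambda<0.92,\qquad z^2\ge\log D .
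$$
If $\hat z(\alpha)$ is finite, left continuity of $R$ gives $\alpha R(\hat z)=qG(\hat z)$. In that case $\alpha/q\le G(\hat z)\le\alpha$.

Let $\varpi$ be the law of $(g,l,e)$ under which $g$ has probability proportional to $m_g$, while $l$ and the direction $e$ are uniform and independent. For given $(g,j,l)$, write $\mathsf C=\mathrm{Cov}(\zeta,\zeta_{jl})$. Every block of $\mathsf C$ has norm at most one, and $Z-\mathsf C\zeta_{jl}$ is independent of $\zeta_{jl}$.

Fix $\mathcal A\subset\mathcal Q$ and an integer $k\ge0$. In each array, keep the $k$ largest of the values $s_j(Z)$, $j\in\mathcal A$, breaking ties by index. Replace all other values by $-\infty$. Call the result $s_j^k(Z)$, and put
$$
S_j^k=\max_{Z\in\Pi}s_j^k(Z),\qquad\Lambda_j(z)=\nu(s_j^k\ge z),\qquad F(z)=\sum_j(1-e^{-\Lambda_j(z)}).
$$
Thus $F(z)=E\#\{j:S_j^k\ge z\}$. The next lemma implies that $F/G$ increases wherever $F>qG$, whatever the means and covariances are.

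**Lemma 11.** *On $\mathcal I$,*
$$
-\Lambda_j'\le C\sqrt L\,(\Lambda_j+\Lambda),\qquad -F'\le H\{qG+(1-c/L)(F-qG)_+\}.
$$

*Proof.* Let $\pi(y)$ be the probability under $P_g$, given $Z_{jl}=ye$, that $l$ is the first maximizer for $j$ and that $j$ is kept. Hold the regression residual fixed and increase $y>0$. The score of $(j,l)$ rises at unit speed, and no other score rises faster. Hence $\pi$ is nondecreasing. In polar coordinates,
$$
\frac{-\Lambda_j'(y)}{\lambda(y)}=\int x(y)\,d\varpi,\qquad x(y)=\pi(y)\exp\{y\,e\cdot\mu^g_{jl}-|\mu_{jl}^g|^2/2\}.
$$
Since $x(z)\le\exp(z\,e\cdot\mu^g_{jl})$, we have for $t\ge0$
$$x(z+t)\ge x(z)\exp(t\,e\cdot\mu^g_{jl})\ge x(z)^{1+t/z}.$$
Integrate against $\varpi$ and against the density $\lambda(z+t)/\Lambda(z)$, whose mean is $\bar t\asymp1/z$. Jensen's inequality, used twice, gives $\Lambda_j/\Lambda\ge(-\Lambda_j'/\lambda)^{1+\bar t/z}$. That is,
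$$
-\Lambda_j'\le\lambda(\Lambda_j/\Lambda)^\beta,\qquad\beta=(1+\bar t/z)^{-1},\qquad1-\beta\asymp1/L .
$$
This proves the first bound.

The expression $\lambda(x/\Lambda)^\beta e^{-x}$ is concave as a function of $1-e^{-x}$, because its derivative $\lambda\Lambda^{-\beta}(\beta x^{\beta-1}-x^\beta)$ decreases. At $x=\Lambda$ its value is $HG$ and its slope is $(\lambda/\Lambda)(\beta-\Lambda)$. This slope lies in $[0,\beta H]$, since $\Lambda<\beta$ and
$$H=\lambda/(e^\Lambda-1)\ge(\lambda/\Lambda)(1-\Lambda/2).$$
Bound each term of $-F'=-\sum_j\Lambda_j'e^{-\Lambda_j}$ by this tangent, and sum over all $j\in\mathcal Q$. ∎

**Lemma 12.** *Let $z<z'\le\infty$ and $\max_j\Lambda_j(z)\le3L^2$. Put $U=\sum_j\{\Lambda_j(z)-\Lambda_j(z')\}$. Very likely,*
$$
\#\{j:z\le S_j^k<z'\}=F(z)-F(z')+O_\prec(\sqrt{kU}+k).
$$

*Proof.* Give the points independent uniform times in $[0,1]$, and let $S_j^k(t)$ use the points up to time $t$. The Doob martingale of the count is
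$$
\sum_j\Big[1\{S_j^k(t)<z'\}e^{-(1-t)\Lambda_j(z')}-1\{S_j^k(t)<z\}e^{-(1-t)\Lambda_j(z)}\Big].
$$
Each term lies in $[0,1]$, and a point changes at most $k$ terms. A point with $s_j^k\ge z'$ changes term $j$ by at most
$$1\{z\le S_j^k(t-)<z'\}+\Lambda_j(z)-\Lambda_j(z').$$
So the predictable variation is at most $k\{U+3L^2(U^*+U)\}$, where $U^*$ counts the pairs $(Z,j)$ with $Z\in\Pi$ and $z\le s_j^k(Z)<z'$.

The variable $U^*$ is compound Poisson, with mean $U$ and jumps at most $k$. Freedman's inequality shows first that $U^*\prec U+k$ is very likely, and then gives the claim. ∎

## Appendix B. Proofs of Main Results

### Proof of Theorem 4

**Step 1: cells and groups.** Let $m=\lfloor n^{c_1}\rfloor$, with $c_1>0$ small enough for the requirements below. Cut $\Omega$ into runs of $m$ consecutive frequencies. Delete every $m$th run, starting at a uniformly chosen one of the first $m$. By Lemma 9, the resulting statistics are close to $T$. By averaging, this remains true for some fixed starting run.

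The retained frequencies form *cells* of $\ell=m(m-1)$ consecutive frequencies, apart from at most two shorter cells at the ends. Collect consecutive complete cells into groups $g$ of $m_g\in[m,2m]$ cells, and attach the short cells to the adjacent groups. Each group has width $O_\prec(m^3/M)$, and $D/d-1$ is small. Fix a frequency $\omega_g$ in each group.

**Step 2: means.** Choose $C_1\ge1$ so that $\max|\xi_j(\omega)|\le L^{C_1}$ is very likely, and put $A_n=3L^{C_1}/(1-\delta^2)$. We work on this event and on the event of Lemma 8.

*Case $\delta=0$.* Put $\mu_j=\rho_j/\sigma\in\mathbb C=\mathbb R^2$. If $|\mu_j|>A_n$ at a retained frequency, statistic $j$ exceeds $L$. In that case replace all its entries by the constant $2L$.

Otherwise, fix $k$ with $M^{-k/2}\le\sigma$. Interpolate the real and imaginary parts of $\rho_j$ at $k$ retained frequencies around the group, with spacings of order $M^{-1/2}$. Lagrange's formula, Rolle's theorem and (4) give
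$$|\rho_j'|\prec\sigma M^{1/2}+M^{-(k-1)/2}$$
on the group. Thus $\mu_j$ varies there by $O_\prec(m^3M^{-1/2})$, which is small. Up to a small error, the entry of (1) at $\omega$ is $|\mu_j(\omega_g)+\xi_j(\omega)|$.

*Case $\delta>0$.* Put $\mu_j=(|\rho_j|-\delta)/\{\sigma(1-\delta^2)\}$. By (4), it varies on a group by $O_\prec(m^3/(M\sigma))$. This is small because $a>1/3$.

If $|\mu_j(\omega_g)|>A_n$, the entries for $j$ in that group all exceed $L$ or are all negative. Replace them by $2L$ or $-2L$, respectively. Otherwise $|\rho_j|-\delta$ is small on the group. Up to a small error, the entry at $\omega$ is then
$$
\mu_j(\omega_g)+\operatorname{Re}\{e^{-i\arg\rho_j(\omega_g)}\xi_j(\omega)\}/(1-\delta^2).
$$

In both cases, the replacements by constants leave the clipped statistics unchanged.

**Step 3: covariances.** By Lemma 7 and (5), noise terms in different cells have small covariance. Within a group, smoothness of $w_u$ and $f$ shows that the covariance of the noise terms at $(j,\omega)$ and $(j',\omega')$ is
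$$C_K^{-1}\kappa(\omega-\omega')\Sigma^g_{jj'}$$
plus a small error, with a bounded matrix $\Sigma^g_{jj'}$ that does not depend on $\omega,\omega'$.

To find $\Sigma^g_{jj}$, let a prime denote evaluation at $\omega'$. Apart from the factor $\kappa(\omega-\omega')$ and small errors, Lemma 7 gives
$$
EY_{uv}\overline{Y'_{uv}}=EY_{uu}Y'_{uu}=1,\qquad EY_{uv}Y'_{uv}=\rho_{uv}^2,
$$
$$
EY_{uv}Y'_{uu}=EY_{uv}Y'_{vv}=\rho_{uv},\qquad EY_{uu}Y'_{vv}=|\rho_{uv}|^2 .
$$
For nonconstant entries, it follows that $\Sigma^g_{jj}$ is the identity up to a small error. For $\delta>0$ this uses $(1+\delta^2)-4\delta^2+\delta^2(1+\delta^2)=(1-\delta^2)^2$.

By Lemma 10, we may replace the noise by Gaussian noise with independent cells, each having the covariance of the first complete cell of its group. Short cells receive subarrays. Standardize each nonconstant noise entry exactly, and add independent standard normal noise to the constant entries. Very likely, this changes the clipped statistics by a small amount. It defines the laws $P_g$.

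The null means satisfy (P2). For $1\le h\le\ell$, the value $\kappa(\pi hN/M)$ differs by a small amount from $\int K^2(x)\cos(\pi hNx)\,dx$. By continuity and the Riemann–Lebesgue lemma,
$$\sup_{t\ge1}\Big|\int K^2(x)\cos(\pi tx)\,dx\Big|<C_K.$$
So the correlation bound in (P2) holds with $r_0$ depending only on $K$. The rest of (P2) holds if $c_1$ is small enough.

**Step 4: Poisson numbers of cells.** For each $g$, take an i.i.d. sequence from $P_g$. Let $S^-$ and $S^+$ use its first $m_g-\lceil m^{2/3}\rceil$ and $m_g+\lceil m^{2/3}\rceil$ members. By exchangeability and Lemma 9, they are close in this coupling.

The statistics of Step 3 can be realized between $S^-$ and $S^+$. Very likely, so are the statistics that use the first $\mathrm{Poisson}(m_g)$ members. The two vectors are therefore close. ∎

### Proof of Theorem 5

We push the rare arrays with many exceedances slightly upwards. This barely changes the law of $\Pi$. Together with Lemma 11, it turns a crossing at level $\alpha e^{\epsilon}$ into a nearby crossing at level $\alpha e^{-\epsilon}$.

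**Step 1: localization.** Choose $m=n^c$ such that $m\le\min_gm_g$ and $\epsilon\le m^{-1/3}/L$. Put
$$\theta=m^{-1/2},\qquad\Delta=m^{-1/3},\qquad h=1/L .$$
Cover the possible finite values of $\hat z(\alpha e^\epsilon)$ by $O(L^{3/2})$ intervals $[y,y+h]$, each containing such a value. Fix one of them. Then $J=[y-5h,y+3h]$ lies in $\mathcal I$, and $G$ varies on $J$ by a factor $1+o(1)$. Also $B:=qG(y)/\alpha\ge1$.

Let $t_\pm$ be the first $z\in[y,y+2h]$ with $\alpha e^{\pm\epsilon}R(z)\ge qG(z)$, or $y+2h$ if there is none. Clearly $t_-\ge t_+$. It suffices to prove
$$
E(t_--t_+)\prec m^{-1/12}.\tag{7}
$$
Indeed, by Markov's inequality it is then likely that $t_--t_+\le\eta:=m^{-1/24}$ for all the intervals. If $\hat z(\alpha e^\epsilon)\in[y,y+h]$, it equals $t_+$. Then $t_-<y+2h$, and so $\hat z(\alpha e^{-\epsilon})\le t_-\le t_++\eta$.

**Step 2: few arrays have many exceedances.** Let
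$$\mathcal A=\{j:\nu(s_j\ge y+3h)\le L^2\},\qquad R_Z(z)=\#\{j\in\mathcal A:s_j(Z)\ge z\}.$$
Very likely, $S_j\ge y+3h$ for all $j\notin\mathcal A$. For any $k$, Lemma 11 and Gronwall's inequality give
$$
\Lambda_j(y-5h)\le2\Lambda_j(y+3h)+\Lambda(y)\le3L^2 .\tag{8}
$$
Take $k=\lceil B\rceil$ and $U=\sum_j\Lambda_j(y+3h)$. Then $F(y+3h)\ge U/(1+L^2)$.

Suppose that $U>L^{C_0}B$ for a sufficiently large $C_0$. By Lemma 12, $R(y)\ge2B$ is then very likely. On that event $t_-=t_+=y$, and (7) holds.

We may therefore assume $U\prec B$. By (8),
$$\int\min\{R_Z(y-5h),\lceil B\rceil\}\,d\nu=\sum_j\Lambda_j(y-5h)\prec B.$$
Consequently,
$$
\nu\{R_Z(y-5h)>xB\}\prec1/x\qquad(0<x\le1).\tag{9}
$$
Choose $\theta_0\prec1/m$ so that the set $\mathcal T=\{R_Z(y-5h)\le\theta_0B\}$ satisfies $\nu(\mathcal T^c)\le m/2$. Then $P_g(\mathcal T)\ge1/2$ for every $g$.

**Step 3: the perturbation.** For a given type, write $Z=Z(\xi)=\mu+A\xi$ with $\xi$ standard normal, and regard $\mathcal T$ as an open set of values of $\xi$. Each block $A_{jl}$ has norm one. Let
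$$
\mathcal B=\{\xi:\ \mathrm{dist}(\xi,\mathcal T)<L,\ R_{Z(\xi)}(y-h)>\theta B\}.
$$
On $\mathcal B$, choose $\mathsf t(\xi)\in\mathcal T$ measurably with $|\xi-\mathsf t(\xi)|<L$. Put $v(\xi)=(\xi-\mathsf t(\xi))1_{\mathcal B}(\xi)$. With an independent standard normal $\xi'$, define
$$
\tilde\xi=\sqrt{1-L^{-6}}\,\xi+L^{-3}\xi',\qquad u(\xi)=E[v(\tilde\xi)\mid\xi],\qquad\chi=P(\tilde\xi\in\mathcal B\mid\xi).
$$
Then $|u|\le L\chi$ and $\nabla u=L^3\sqrt{1-L^{-6}}\,E[v(\tilde\xi)\xi'^\top\mid\xi]$. Bessel's inequality gives $\|\nabla u\|_{HS}^2\le L^8\chi$.

Replace every point $\xi$ by
$$\xi^*=\xi+L\Delta\,u(\xi).$$
Since $L\Delta\|\nabla u\|_{HS}\le1/2$, this map is a diffeomorphism. The relative entropy of the law of $\xi^*$ with respect to that of $\xi$ is
$$
E\big[L\Delta\,\xi\cdot u+\tfrac12L^2\Delta^2|u|^2-\log\det(I+L\Delta\nabla u)\big]\prec\Delta^2E\chi=\Delta^2P_g(\mathcal B).
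$$
Here we used $E\,\xi\cdot u=E\operatorname{tr}\nabla u$, and $|\log\det(I+W)-\operatorname{tr}W|\le\|W\|_{HS}^2$ for $\|W\|_{HS}\le1/2$.

Sum over types with weights $m_g$ and use (9). The perturbed process has relative entropy $O_\prec(\Delta^2/\theta)$ with respect to $\Pi$. A star will mark quantities computed from the perturbed process. Pinsker's inequality gives
$$
|Et_-^*-Et_-|\prec m^{-1/12}.\tag{10}
$$

**Step 4: effect on the scores.** By Gaussian isoperimetry and Markov's inequality, very likely every point $\xi$ of $\Pi$ satisfies
$$\max_{j,l}|A_{jl}\xi|\le L,\qquad P(\mathrm{dist}(\tilde\xi,\mathcal T)\ge L\mid\xi)\le e^{-L^2/4}.$$
For such a point, $\max_{j,l}|A_{jl}(\tilde\xi-\xi)|\le h$ except with negligible conditional probability. Hence $1-\chi$ is negligible if $R_Z(y)>\theta B$, and $\chi$ is negligible if $R_Z(y-2h)\le\theta B$. Points of the second kind move negligibly. By (9), the number of all other points is very likely $O_\prec(1/\theta)$.

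Consider one of these other points. For $j\in\mathcal A$, put
$$\chi_j=P\big(\tilde\xi\in\mathcal B,\ s_j(Z(\mathsf t(\tilde\xi)))\ge y-5h\ \big|\ \xi\big).$$
The definition of $\mathcal T$ gives $\sum_j\chi_j\le\theta_0B\chi$. Call $j$ *exceptional* if $\chi_j>\chi/L^2$ for at least one of these points. The number of exceptional indices is $O_\prec(\theta_0B/\theta)=O_\prec(\theta B)$.

Let $j\in\mathcal A$ be nonexceptional with $s_j(Z)\ge y$. Choose $l$ and a direction $e$ with $s_j(Z)=e\cdot Z_{jl}$. We always have $e\cdot A_{jl}v(\tilde\xi)\ge-L$. This quantity is at least $4h$ when $\tilde\xi\in\mathcal B$, $|A_{jl}(\tilde\xi-\xi)|\le h$ and the event defining $\chi_j$ fails. Up to a negligible error, therefore,
$$
s_j(Z(\xi^*))-s_j(Z)\ge L\Delta\;e\cdot A_{jl}u\ge L\Delta(4h\chi-2L\chi_j)\ge2\Delta\chi .
$$
So nonexceptional scores above $y$ rise by at least $\Delta$ in arrays with $R_Z(y)>\theta B$. In every array they fall by at most $\Delta^2$.

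From now on take $k=\lfloor\theta B\rfloor$. If $j\in\mathcal A$ and $S_j\ge y$ is attained in an array with $R_Z(y)\le\theta B$, then $S_j=S_j^k$. No score moves by more than $L^2\Delta$, so indices outside $\mathcal A$ stay above $y+2h+\Delta$. Hence, very likely, for all $z\in[y,y+2h]$,
$$
R^*(z+\Delta)\ge R(z)-\#\{j:z\le S_j^k<z+\Delta+\Delta^2\}-O_\prec(\theta B).\tag{11}
$$

**Step 5: conclusion.** By Step 2 and Lemma 11, $\sum_j\Lambda_j\prec B$ and $\sum_j|\Lambda_j'|\prec B$ on $J$. Apply Lemma 12 to all intervals and half-lines with endpoints on a grid of mesh $\Delta^2$ in $J$.

Enclose the interval in (11) in a grid interval $[z_1,z_2)$ of length at most $\Delta+3\Delta^2$. The count in (11) is then at most
$$F(z_1)-F(z_2)+O_\prec(\sqrt{\theta\Delta}\,B).$$
Also $F\le R(z)+O_\prec(\sqrt\theta B)$ on $[z_1,z_2]$.

Suppose that $R(z)\ge\frac32qG(z)$. Since $\sqrt{\theta\Delta}=\Delta m^{-1/12}$, the second bound of Lemma 11 and (11) give
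$$
R^*(z+\Delta)\ge R(z)\big\{1-\Delta H(z)(1-c/L)-O_\prec(\Delta m^{-1/12})\big\}.
$$
On the other hand, $G(z+\Delta)=G(z)\{1-\Delta H(z)+O_\prec(\Delta^2)\}$. As $H\asymp\sqrt L$ and $\epsilon\le\Delta/L$,
$$
\frac{R^*(z+\Delta)}{G(z+\Delta)}\ge\Big(1+\frac{c\Delta}{\sqrt L}\Big)\frac{R(z)}{G(z)}\ge e^{2\epsilon}\frac{R(z)}{G(z)} .
$$
If $t_+<y+2h$, this applies at $z=t_+$, because $\alpha\le1/2$. Thus $t_-^*\le t_++\Delta$ is very likely. Together with (10), this proves (7). ∎

### Proof of Theorem 6

Let $\epsilon=(\min_gm_g)^{-1/3}$. We may enlarge $\eta$ so that the event of Theorem 5 holds with this $\eta$; call that event $\mathcal E$. Fix $j\in\mathcal H_0$. We bound the contribution
$$\Xi=\frac{1\{\mathcal E,\ \hat z<\infty,\ S_j\ge\hat z-\eta\}}{G(\hat z)}$$
of this index. Define $z_0$ by $G(z_0)=0.6$, so that $\hat z-\eta>z_0$.

**Step 1: a representation of $\Pi$.** Let $\Pi_0$ be a Poisson process with intensity $\nu$ restricted to $\{\max_l\langle\zeta_{jl}\rangle<z_0\}$. Independently, generate *candidates* at levels $y\ge z_0$, with intensity $\lambda(y)\,dy$.

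For each candidate, draw $(g,l,e)\sim\varpi$ and then $Z'\sim P_g$, with noise $\zeta'$. Put
$$
W=Z'-\mathsf C\zeta'_{jl},\qquad Z''=W-\mathsf C\zeta'_{jl},\qquad Z(y)=W+y\,\mathsf Ce .
$$
Given the levels, both $Z'$ and $Z''$ have law $\nu/|\nu|$, where $|\nu|=\sum_gm_g$.

Call the candidate *valid* if $l$ maximizes the noise scores of row $j$ of $Z(y)$. By Gaussian regression, $\Pi_0$ together with the valid arrays $Z(y)$ has the law of $\Pi$. We use this as $\Pi$.

Given its level, a candidate is invalid only if some regression residual in row $j$ has norm at least $(1-r_0)z_0$. This has probability at most $\ell e^{-(1-r_0)^2z_0^2/2}$, which is small by (P2).

Let $Y$ be the largest candidate level. Then $P(Y\ge z)=G(z)$ for $z\ge z_0$. By (P2), $S_j\le Y$ whenever $S_j\ge z_0$.

**Step 2: a monotone enlargement.** Let $\Pi^+$ consist of $\Pi_0$ and the three arrays $Z(y),Z',Z''$ of every candidate. Let $z^+$ be its threshold at level $\alpha$.

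For every $i\in\mathcal Q$, the function $y\mapsto s_i(Z(y))$ is convex. Since $W=(Z'+Z'')/2$, its value at zero is at most $\max\{s_i(Z'),s_i(Z'')\}$. Hence
$$\max\{s_i(Z(y)),\,s_i(Z'),\,s_i(Z'')\}$$
is nondecreasing in $y\ge0$.

Given $Y=y$, the candidates consist of one at level $y$ and the restriction to $[z_0,y)$ of an independent copy of the candidate process. After conditioning on variables independent of $Y$, we may therefore write $z^+=\psi(Y)$ with $\psi$ nonincreasing.

The set $\{y:y\ge\psi(y)-\eta\}$ is empty or a half-line with endpoint $y_0\ge z_0$. On this half-line, $\psi(y)-\eta\le y_0$. As in the argument of Benjamini and Yekutieli (2001),
$$
E\,\frac{1\{Y\ge z^+-\eta\}}{G(z^+-\eta)}\le E\,\frac{1\{Y\ge y_0\}}{G(y_0)}\le1,\tag{12}
$$
where a ratio is zero if its indicator vanishes.

**Step 3: the added arrays hardly matter.** Fix $z$ and $x\in(0,1]$. The decrements of $R(z)$ caused by removing single points sum to at most $R(z)$. So at most $2/x$ points have a decrement larger than $x$ times the remaining count.

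By Mecke's formula, adding an independent array of law $\nu/|\nu|$ to $\Pi$ raises $R(z)$ by more than a factor $1+x$ with probability at most $2/(x|\nu|)$. The process $\Pi_0$ has the law of $\Pi$ conditioned on an event of probability at least $0.4$. For $\Pi_0$ the bound is therefore $5/(x|\nu|)$.

Condition on the levels, and suppose there are $k\ge1$ candidates. Apply this bound with $x=\epsilon/(4k)$ to the $2k$ arrays $Z',Z''$, on a grid of mesh $\epsilon/L$ in $\mathcal I$.

Let $\mathcal G$ be the event that all candidates are valid and that, on the grid, the count for $\Pi^+$ is at most $e^{\epsilon/2}R$. Increments of counts are subadditive. So the conditional probability of $\mathcal G^c$ is at most $k$ times a small number, plus $O_\prec(k^2/(\epsilon^2|\nu|))$. Since $E(k^2\mid Y)\le C$, the probability $P(\mathcal G^c\mid Y)$ is uniformly small.

**Step 4: conclusion.** On $\mathcal G$ we have $\hat z(\alpha e^\epsilon)\le z^+\le\hat z$. On $\mathcal G\cap\mathcal E$ we also have $\hat z\le z^++\eta$. By (12),
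$$E[\Xi;\mathcal G]\le1+O(\eta\sqrt L).$$
In all cases,
$$\Xi\le\frac{2\cdot1\{Y\ge z_0\}}{\max\{G(Y),\alpha/q\}},$$
and the right side has expectation $O(L)$. By Step 3, $E[\Xi;\mathcal G^c]$ is small. Summing over $j\in\mathcal H_0$ completes the proof. ∎

### Proof of Theorem 2

Couple $T$ and $S$ as in Theorem 4, with error $\epsilon_1$ in (3). On $\mathcal I$, the quantity $G_d/G-1$ is small. So (3) implies, for a suitable small $\epsilon$,
$$\hat z(\alpha e^\epsilon)\le\hat z_n\le\hat z(\alpha e^{-\epsilon}).$$
The threshold $\hat z=\hat z(\alpha)$ lies between the same bounds. By Theorem 5, it is likely that either both thresholds are infinite or $|\hat z_n-\hat z|\le\eta$, with $\eta$ small.

In the first case nothing is rejected. In the second,
$$
\frac{V_n(\hat z_n)}{R_n(\hat z_n)}=\frac{\alpha V_n(\hat z_n)}{qG_d(\hat z_n)}\le\{1+O(n^{-c})\}\,\frac\alpha q\,\frac{V(\hat z-\eta-\epsilon_1)}{G(\hat z)} .
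$$
Apply Theorem 6. Outside the likely events, bound the false discovery proportion by one. ∎

### Proof of Theorem 1

The inequality is Theorem 2 with $q=1$. If $|\rho_j|\equiv\delta$, the model constructed for Theorem 4 has zero means. In Step 1 of the proof of Theorem 6, the events $\{S_j\ge z\}$ and $\{Y\ge z\}$ then agree for $z\ge z_0$ whenever all candidates are valid. So $P(S_j\ge z)-G(z)$ is small on $\mathcal I$. Closeness transfers this to $T_j$. ∎

### Proof of Proposition 3

Let $y=(nM)^{1/4}n^c$, with $c>0$ so small that $y^2=o(n)$ and $n^{b+1}y^{-\tau}\to\infty$. For $i\le n^b/2$, put
$$(X_{2i-1,t},X_{2i,t})=s_{it}(\varepsilon_{it},\varepsilon'_{it}).$$
All variables on the right are independent, and $\varepsilon,\varepsilon'$ are random signs. The scale $s_{it}$ equals $y$ with probability $y^{-\tau}$ and equals $1$ otherwise.

Then $Es_{it}^\tau\le2$ and $2\pi f=(1+o(1))I$. Assumption 1 follows from the inequalities of Khintchine and Minkowski. All hypotheses are true.

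Since $ny^{-\tau}\to0$ and $pny^{-\tau}\to\infty$, with probability tending to one some pair $(u,v)=(2i-1,2i)$ has exactly one scale equal to $y$. Condition on the scales, take the first such pair, and fix $\omega\in\Omega$.

The terms of $2\pi n\hat f_{uv}(\omega)$ are orthogonal. One has modulus $y^2=\sqrt{nM}\,n^{2c}$, and the others have total variance $O(nM)$. Moreover, $2\pi\hat f_{uu}$ and $2\pi\hat f_{vv}$ tend to one in probability. Hence $T_{(u,v)}\ge n^c$ with probability tending to one. The same holds for $\tilde\Theta=2\Theta-\Theta\hat f\Theta$. This hypothesis is rejected, so the false discovery proportion equals one. ∎

## Appendix C. An Estimator of $f^{-1}$

We use the columnwise estimator of Cai, Liu and Luo (2011), with the usual cone argument.

**Proposition 13.** *Let Assumptions 1–3 hold, with components of unit variance. Suppose that on $\Omega$ the eigenvalues of $f$ are at least $\lambda_*$, that each column of $\Theta$ has at most $s$ nonzero entries, and that $s\sigma/\lambda_*^2$ is small. Let $\hat\Theta e_u$ minimize $\|x\|_1$ subject to*
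$$\|\hat fx-e_u\|_\infty\le t:=L^{C_2}\sigma/\sqrt{\lambda_*},$$
*where $C_2$ is sufficiently large. Then Assumption 4 holds.*

*Proof.* The bounds in Appendix A.1 give $f_{uu}\asymp1$, so $c\le\Theta_{uu}\le1/\lambda_*$. By Lemma 7, it is likely that $\|\hat f-f\|_{\max}\le t$ and that every $\Theta e_u$ is feasible.

For $x=(\hat\Theta-\Theta)e_u$, minimality gives $\|x\|_1\le2\sqrt s\|x\|_2$, and feasibility gives $\|\hat fx\|_\infty\le2t$. Therefore
$$
\frac{\lambda_*\|x\|_1^2}{4s}\le x^Hfx\le2t\|x\|_1+t\|x\|_1^2 .
$$
Since $st/\lambda_*$ is small, $\|x\|_1\le16st/\lambda_*$ and $x^Hfx\prec s\sigma^2/\lambda_*^2$. Both requirements follow. ∎

No upper bound on the eigenvalues is used, and $\lambda_*$ may tend to zero. For fixed $\lambda_*$, the condition is $s\le(n/M)^{1/2-c}$ for some $c>0$.
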